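\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ba}{\bm{a}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{\eta}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\median}{\mathsf{med}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Compactness Approach to Median-Truncated \\ Phase Retrieval with Outliers}
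\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Zhang, Chi and Liang that the algorithms \emph{median-TWF} and \emph{median-RWF} recover every signal from Gaussian phaseless measurements at a linear rate, despite a constant fraction of arbitrary outliers. The proof uses two properties of the measurement matrix: its norm is controlled, and its rows have a nearly Gaussian empirical characteristic function. A compactness argument then reduces the initialization and the gradient step to expectations over two Gaussian variables. One argument covers both algorithms, with or without dense noise. It also lowers the required number of measurements from order $n\log n$ to the optimal order $n$, and improves the noise bound for median-RWF.
\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal $\bx\in\bbR^n$ given the intensities $(\ba_i^T\bx)^2$, $i=1,\ldots,m$, where the vectors $\ba_i$ are known. For Gaussian $\ba_i$, it can be solved by gradient descent on a nonconvex loss from a spectral starting point. Examples are Wirtinger flow \cite{cls}, truncated Wirtinger flow (TWF) \cite{cc} and reshaped Wirtinger flow (RWF) \cite{rwf}.

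\subsection{Outlier-Robust Phase Retrieval}

A few grossly wrong measurements can ruin these methods. Zhang, Chi and Liang \cite{zcl} proposed to discard, at each step, the samples whose residuals are large relative to the median residual. Their main theorem says that the resulting algorithms converge linearly to $\pm\bx$, for all $\bx$ at once, if $m\gtrsim n\log n$ and the fraction of outliers is below a constant. They left open whether the logarithm is needed.

Their proof bounds the median residual from both sides, using numerical evaluation of a Bessel-function density and a net of mesh about $1/(m+n)$. It then encloses the truncation events between simpler ones and estimates the resulting pieces of the gradient one at a time. For median-TWF this relies on five lemmas of \cite{cc}. Median-RWF requires a separate analysis with further covering arguments.

\subsection{Median Truncation in the Gaussian Limit}

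We avoid these estimates by passing to a limit. Suppose that the gradient step failed to contract, however large $m/n$ and however small the outlier fraction and the error $\bh=\bz-\bx$ of the iterate $\bz$. Take a sequence of counterexamples, and in each one look at a single, uniformly chosen sample. Its projections on the directions of $\bz$ and $\bh$ converge to a Gaussian pair $(U,V)$, and with probability tending to one it is not an outlier. Its coefficient in the gradient, divided by $\|\bh\|$, converges to $2V\bone_{\cT}$ for median-TWF and to $V\bone_{\cT}$ for median-RWF, where $\cT$ is the event that it is retained. In the limit, both algorithms therefore perform least squares on $\cT$. Such a step contracts as soon as $\cT$ has positive probability, which is easy to check.

\vspace{0.05in}
\textbf{\em Main Result (informal):} The recovery and stability guarantees of \cite{zcl} hold for both algorithms with $m$ of order $n$, and follow from this one limit.
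\vspace{0.05in}

As in \cite{zcl}, the theorems assert that suitable constants exist. Our argument gives explicit ranges for the thresholds and the step size. Being indirect, it gives no numerical value for the outlier fraction, the oversampling ratio or the rate.

\subsection{Related Work}

The closest work is \cite{zcl}, and we know of no essentially different proof of its theorem. From it we take the algorithms and the observation that truncation limits the contribution of every sample, corrupted or not, to a multiple of the median. The plan of combining an initialization with a Regularity Condition comes from \cite{cls,cc}. The extension of median truncation to low-rank matrices \cite{lczl} also loses a logarithmic factor. Other algorithms tolerate outliers as well \cite{dr,kl}. In particular, Duchi and Ruan \cite{dr} obtained sample complexity of order $n$ for a prox-linear method, by small-ball and VC arguments.

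It is known that all low-dimensional projections of a Gaussian sample are nearly Gaussian when $m/n$ is large. This goes back to Diaconis and Freedman \cite{df}, who also studied projections through empirical characteristic functions. Quantitative versions appear in \cite{bkn,mz}. Lemmas~\ref{lem:gauss} and~\ref{lem:limit} below are an elementary form of this fact, which we prove in full. Arguing by contradiction and compactness is a standard device in analysis. The contribution here is to show that these two ideas replace the whole analysis of the truncated gradients.

\subsection{Paper Organization and Notations}

Section~\ref{sec:alg} states the algorithms and the theorems. Section~\ref{sec:prelim} collects the ingredients, and Section~\ref{sec:proofs} contains the main argument. The supporting proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\dist(\bz,\bx)=\min\|\bz\pm\bx\|$. The median of a random variable is $\median(X)=\inf\{t:\bbP(X\le t)\ge1/2\}$. The sample median of $\{r_i\}_{i=1}^m$ is thus $\median(r_I)$, with $I$ uniform on $\{1,\ldots,m\}$. The square root of a negative number is read as $0$. Finally, $\theta=0.4549\ldots$ is the median of $\xi^2$ for $\xi\sim\cN(0,1)$.

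\section{Algorithms and Performance Guarantees}\label{sec:alg}

Let $\bA\in\bbR^{m\times n}$ have rows $\ba_i^T$. We observe
\begin{equation}\label{eq:model}
y_i=(\ba_i^T\bx)^2+w_i+\eta_i,\qquad i=1,\ldots,m,
\end{equation}
where $\bw$ is dense noise and $\be$ is a sparse vector of outliers. Both algorithms of \cite{zcl} start at $\bz^{(0)}=\lambda_0\tilde\bz$, where\footnote{In \cite{zcl} the constant $\theta$ is identified with its rounding $0.455$. Appendix~\ref{app:round} covers the algorithms run with the rounded value.} $\lambda_0=\sqrt{\median(\{y_i\})/\theta}$ and $\tilde\bz$ is a unit eigenvector for the largest eigenvalue of
\[
\bY=\frac1m\sum_{i=1}^m y_i\ba_i\ba_i^T\bone_{\{|y_i|\le\alpha_y^2\lambda_0^2\}},\qquad \alpha_y\ge3.
\]
They then iterate
\[
\bz^{(t+1)}=\bz^{(t)}-\mu\,\bG(\bz^{(t)}),\qquad \bG(\bz)=\frac1m\sum_{i=1}^m g_i\ba_i=\frac1m\bA^T\bg.
\]
The coefficients $g_i$ are built from residuals $r_i$ and from $K=\median(\{|r_i|\})$, as described next. We set $g_i=0$ if $\ba_i^T\bz=0$.

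\subsection{Median-TWF Algorithm}

Here $r_i=(\ba_i^T\bz)^2-y_i$ and
\begin{equation}\label{eq:twf}
g_i=\frac{r_i}{\ba_i^T\bz}\cdot\bone\left\{\alpha_l\le\frac{|\ba_i^T\bz|}{\|\bz\|}\le\alpha_u,\quad |r_i|\le\alpha_hK\frac{|\ba_i^T\bz|}{\|\bz\|}\right\}.
\end{equation}
We require only that
\begin{equation}\label{eq:param}
0\le\alpha_l<\min\{\alpha_u,\theta\alpha_h\}.
\end{equation}
This includes every choice allowed in \cite{zcl}. Indeed, the condition imposed there implies
\[
\mE\big[\xi^2\bone_{\{|\xi|\notin[\alpha_l,\alpha_u]\}}\big]+\mE\big[\xi^2\bone_{\{|\xi|>0.248\alpha_h\}}\big]<1.
\]
If \eqref{eq:param} failed, one of these two events would occur almost surely, and the sum would be at least $1$.

\subsection{Median-RWF Algorithm}

Here $r_i=|\ba_i^T\bz|-\sqrt{y_i}$ and
\begin{equation}\label{eq:rwf}
g_i=\sgn(\ba_i^T\bz)\,r_i\cdot\bone\{|r_i|\le\alpha_h'K\}.
\end{equation}
We allow any $\alpha_h'>0$. The choice in \cite{zcl} is $\alpha_h'=5$.

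\subsection{Performance Guarantees}

Fix one of the algorithms and its thresholds. Put $\kappa=2$ for median-TWF and $\kappa=1$ for median-RWF, and fix any $\mu_0\in(0,2/\kappa)$. The constants in the theorems depend only on these choices.

\begin{theorem}[\textbf{Exact recovery with outliers}]\label{thm:outliers}
There are constants $s_0,\gamma,c_0,c_2>0$, with $\gamma\mu_0<1$, such that the following holds. If $\bA$ has i.i.d.\ $\cN(0,1)$ entries, $m\ge c_0n$ and $\bw=\bm0$, then with probability at least $1-5\exp(-c_2m)$,
\[
\dist(\bz^{(t)},\bx)\le\tfrac12(1-\gamma\mu)^t\|\bx\|,\qquad t=0,1,2,\ldots,
\]
simultaneously for all $\bx\ne\bm0$, all $\be$ with $\|\be\|_0\le s_0m$, and all $\mu\in(0,\mu_0]$.
\end{theorem}

\begin{theorem}[\textbf{Stability with outliers and dense noise}]\label{thm:noise}
There are constants $c,C>0$ such that, on the same event and for the same $\bx,\be,\mu$, every $\bw$ with $\|\bw\|_\infty\le c\|\bx\|^2$ gives
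\[
\dist(\bz^{(t)},\bx)\le\tfrac12(1-\gamma\mu)^t\|\bx\|+C\frac{\|\bw\|_\infty}{\|\bx\|},\qquad t=0,1,2,\ldots
\]
\end{theorem}

These contain Theorems 1 and 2 of \cite{zcl}, with $n$ in place of $n\log n$. The outliers and the noise may depend on $\bA$ and $\bx$ in any way. The step sizes $0.4$ and $0.8$ recommended in \cite{zcl} are covered. For median-RWF, the noise term improves on the bound of order $\sqrt{\|\bw\|_\infty}$ given there, because $\|\bw\|_\infty/\|\bx\|\le\sqrt{c\|\bw\|_\infty}$.

\section{Preliminaries and Proof Roadmap}\label{sec:prelim}

The randomness of $\bA$ is used only in Lemma~\ref{lem:gauss}. Everywhere else the data are deterministic, and probabilities refer to the choice of a sample index.

\subsection{Properties of Projections and Medians}

\begin{definition}
Let $0<\epsilon<1$. A matrix $\bA$ is \emph{$\epsilon$-Gaussian} if $\|\bA\|\le(1+\epsilon)\sqrt m$ and
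\begin{equation}\label{eq:cf}
\Big|\frac1m\sum_{j=1}^m e^{\mathrm i\,\ba_j^T\bv}-e^{-\|\bv\|^2/2}\Big|\le\epsilon\qquad\text{whenever }\|\bv\|\le1/\epsilon.
\end{equation}
An instance $(\bA,\bx,\bw,\be)$ of \eqref{eq:model}, of any dimensions, is \emph{$\epsilon$-good} if $\bA$ is $\epsilon$-Gaussian, $\|\bx\|=1$, $\|\bw\|_\infty\le\epsilon$ and $\|\be\|_0\le\epsilon m$.
\end{definition}

Both properties become stronger as $\epsilon$ decreases.

\begin{lemma}\label{lem:gauss}
If $m\ge64\epsilon^{-2}\log(1+12\epsilon^{-2})\,n$, then a matrix with i.i.d.\ $\cN(0,1)$ entries is $\epsilon$-Gaussian with probability at least $1-5\exp(-\epsilon^2m/64)$.
\end{lemma}

We will work with sequences of instances indexed by $k\to\infty$. All the data, including $m$ and $n$, depend on $k$, and we usually omit this from the notation.

\begin{lemma}\label{lem:limit}
For each $k$ take a $(1/k)$-good instance and unit vectors $\bu,\bv$. Along a subsequence, $\langle\bu,\bv\rangle$ tends to some $\rho\in[-1,1]$, and one can define on a common probability space indices $I=I_k$, uniform on $\{1,\ldots,m\}$, and jointly Gaussian $U,V\sim\cN(0,1)$ with correlation $\rho$, such that:
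\begin{enumerate}
\item[(a)] $U_k:=\ba_I^T\bu\to U$ and $V_k:=\ba_I^T\bv\to V$, almost surely (a.s.) and in $L^2$;
\item[(b)] a.s., $\eta_I=0$ for all large $k$.
\end{enumerate}
\end{lemma}

About medians we need only two qualitative facts.

\begin{lemma}\label{lem:median}
Let $X_k$ be real random variables.
\begin{enumerate}
\item[(a)] If $\sup_k|X_k|<\infty$ a.s., then the sequence $\median(X_k)$ is bounded.
\item[(b)] If $X_k\to X$ a.s., where $X>0$ a.s.\ and the law of $X$ has support $[0,\infty)$, then $\median(X_k)\to\median(X)>0$.
\end{enumerate}
\end{lemma}

Part (b) applies to $X=U^2$, $|V|$ and $|UV|$, whatever the value of $\rho$. The three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Robust Initialization with Outliers}

\begin{proposition}\label{prop:init}
For every $\delta>0$ there is $\epsilon>0$ such that $\dist(\bz^{(0)},\bx)\le\delta$ in every $\epsilon$-good instance.
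\end{proposition}
\begin{proof}
See Appendix~\ref{app:init}.
\end{proof}

\subsection{Regularity Condition}

We use the Regularity Condition of \cite{cls,cc} with an extra term for the noise, so that a single inequality serves for all noise models.

\begin{proposition}\label{prop:rc}
There is $\delta\in(0,1/4]$ such that, in every $\delta$-good instance and for every $\bz=\bx+\bh$ with $\|\bh\|\le\delta$,
\begin{equation}\label{eq:rc}
2\langle\bG(\bz),\bh\rangle\ge\mu_0\|\bG(\bz)\|^2+\delta\|\bh\|^2-\delta^{-1}\|\bw\|_\infty^2.
\end{equation}
\end{proposition}

\section{Proofs for Median-TWF and Median-RWF}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rc}}

Suppose the proposition is false. Then for each $k\ge4$ there are a $(1/k)$-good instance and a point $\bz=\bx+\bh$ with $\|\bh\|\le1/k$ such that $\bG=\bG(\bz)$ satisfies
\begin{equation}\label{eq:bad}
2\langle\bG,\bh\rangle-\mu_0\|\bG\|^2+k\|\bw\|_\infty^2<\|\bh\|^2/k.
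\end{equation}
Write $\bz=\|\bz\|\bu$ and $\bh=\|\bh\|\bv$ with unit vectors $\bu,\bv$, and apply Lemma~\ref{lem:limit}. Since $\bG=\bA^T\bg/m$,
\begin{equation}\label{eq:G}
\langle\bG,\bh\rangle=\|\bh\|\,\mE[g_IV_k],\qquad\|\bG\|^2\le(1+1/k)^2\,\mE[g_I^2].
\end{equation}
Since $\|\bz\|\ge1/2$, the truncation rules give, for every $i$,
\begin{equation}\label{eq:bounded}
|g_i|\le2\alpha_hK\quad\text{for median-TWF},\qquad|g_i|\le\alpha_h'K\quad\text{for median-RWF}.
\end{equation}
Put $\sigma=\|\bh\|+\|\bw\|_\infty$. If $\sigma=0$, then more than half of the residuals vanish, so $K=0$ and $\bG=\bm0$, contrary to \eqref{eq:bad}. Hence $\sigma>0$.

\medskip
$\bullet$ \textbf{Step 1: the noise is negligible.} Almost surely, for all large $k$ we have $\eta_I=0$, and so
\begin{equation}\label{eq:res}
(\ba_I^T\bz)^2-y_I=\|\bh\|\big(2\|\bz\|U_kV_k-\|\bh\|V_k^2\big)-w_I.
\end{equation}
The expression in parentheses on the right tends to $2UV$. Also $\ba_I^T\bz\to U$ and $y_I\to U^2>0$. For median-TWF, $r_I$ equals \eqref{eq:res}. For median-RWF, $r_I$ eventually equals \eqref{eq:res} divided by $|\ba_I^T\bz|+\sqrt{y_I}$, and this divisor tends to $2|U|>0$.

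In both cases $\sup_k|r_I|/\sigma<\infty$ a.s., so $K=O(\sigma)$ by Lemma~\ref{lem:median}(a). By \eqref{eq:bounded}, the variables $g_I/\sigma$ are bounded by a constant, and by \eqref{eq:G}, $\|\bG\|=O(\sigma)$. Now \eqref{eq:bad} gives $k\|\bw\|_\infty^2=O(\sigma^2)$. Therefore
\[
\|\bw\|_\infty/\sigma\to0\qquad\text{and}\qquad\|\bh\|/\sigma\to1.
\]

$\bullet$ \textbf{Step 2: the limit of the gradient.} Divide \eqref{eq:res} by $\sigma$ and use Lemma~\ref{lem:median}(b). Almost surely,
\begin{align*}
r_I/\sigma&\to2UV,&K/\sigma&\to2\,\median(|UV|)&&\text{for median-TWF},\\
r_I/\sigma&\to V\sgn U,&K/\sigma&\to\median(|V|)=\sqrt\theta&&\text{for median-RWF}.
\end{align*}
Substituting into \eqref{eq:twf} and \eqref{eq:rwf} yields $g_I/\sigma\to\kappa V\bone_{\cT}$ a.s., where
\begin{equation}\label{eq:T}
\cT=\begin{cases}
\{\alpha_l\le|U|\le\alpha_u,\ |V|\le\alpha_h\,\median(|UV|)\}&\text{for median-TWF},\\
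\{|V|\le\alpha_h'\sqrt\theta\}&\text{for median-RWF}.
\end{cases}
\end{equation}
The indicators converge because $U\ne0$ a.s.\ and equality in any of these constraints has probability zero. Let $p=\mE[V^2\bone_{\cT}]$. Since $g_I/\sigma$ is bounded and $V_k\to V$ in $L^2$, dominated convergence gives
\[
\mE[g_IV_k]/\sigma\to\kappa p,\qquad\mE[g_I^2]/\sigma^2\to\kappa^2p.
\]
Drop the nonnegative term $k\|\bw\|_\infty^2$ from \eqref{eq:bad}, divide by $\sigma^2$, and use \eqref{eq:G}. In the limit,
\[
\kappa(2-\kappa\mu_0)\,p\le0.
\]
As $\kappa\mu_0<2$, we get $p=0$, that is, $\bbP(\cT)=0$.

\medskip
$\bullet$ \textbf{Step 3: some samples are retained.} For median-RWF, clearly $\bbP(\cT)>0$. For median-TWF with $|\rho|<1$, the pair $(U,V)$ has a positive density on $\bbR^2$ and the region in \eqref{eq:T} contains an open rectangle, so $\bbP(\cT)>0$. If $|\rho|=1$, then $|V|=|U|$ and $\cT=\{\alpha_l\le|U|\le\min\{\alpha_u,\theta\alpha_h\}\}$, which has positive probability by \eqref{eq:param}. Each case contradicts Step 2. \qed

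\subsection{Proof of Theorems~\ref{thm:outliers} and~\ref{thm:noise}}\label{sec:final}

Take $\delta$ from Proposition~\ref{prop:rc}, and then $\epsilon\le\delta^2$ from Proposition~\ref{prop:init}. Set $s_0=c=\epsilon$. We work on the event that $\bA$ is $\epsilon$-Gaussian, for which Lemma~\ref{lem:gauss} supplies $c_0$ and $c_2$. This event does not involve $\bx$, $\bw$, $\be$ or $\mu$.

Multiplying all $y_i$ by $b^2$ multiplies all iterates by $b>0$, so we may assume $\|\bx\|=1$. The instance is then $\epsilon$-good. Let $\bh^{(t)}=\bz^{(t)}-\bx$. After changing the sign of $\bx$ if necessary, $\|\bh^{(0)}\|\le\delta$.

Put $q=1-\mu\delta\in(0,1)$ and $B=\|\bw\|_\infty/\delta\le\delta$. Whenever $\|\bh^{(t)}\|\le\delta$, inequality \eqref{eq:rc} and $\mu\le\mu_0$ give
\[
\|\bh^{(t+1)}\|^2=\|\bh^{(t)}\|^2-2\mu\langle\bG(\bz^{(t)}),\bh^{(t)}\rangle+\mu^2\|\bG(\bz^{(t)})\|^2\le q\|\bh^{(t)}\|^2+(1-q)B^2\le\delta^2.
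\]
By induction this holds for all $t$, and so $\|\bh^{(t)}\|^2\le q^t\delta^2+B^2$. Taking square roots proves Theorem~\ref{thm:noise} with $\gamma=\delta/2$ and $C=1/\delta$. Theorem~\ref{thm:outliers} is the case $\bw=\bm0$. \qed

\section{Conclusions}

Near the signal, median-TWF and median-RWF behave like least squares on the samples they retain. The median keeps every coefficient of the gradient on the scale of the current error, so a vanishing fraction of outliers disappears in the limit. Linear convergence from $O(n)$ measurements then needs only that a positive fraction of the samples be retained.

\appendix
\vspace{0.3in}
\noindent{\Large\textbf{Appendix}}

\section{Proof of Properties of Projections and Medians}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:gauss}}

We use three standard facts. First, $\bbP(\|\bA\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$ \cite[Theorem II.13]{ds}. Second, a ball of radius $R$ in $\bbR^n$ has an $r$-net of at most $(1+2R/r)^n$ points, by comparing volumes. Third, by Hoeffding's inequality, an average of $m$ independent $[-1,1]$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.

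Since $\sqrt n\le\epsilon\sqrt m/2$, the bound $\|\bA\|\le(1+\epsilon)\sqrt m$ fails with probability at most $e^{-\epsilon^2m/8}$. When it holds, the difference $D(\bv)$ inside the absolute value in \eqref{eq:cf} is $3$-Lipschitz, because $\frac1m\sum_j|\ba_j^T(\bv-\bv')|\le2\|\bv-\bv'\|$ and $e^{-\|\bv\|^2/2}$ is $1$-Lipschitz. It then suffices to have $|D|\le\epsilon/2$ on an $(\epsilon/6)$-net of the ball of radius $1/\epsilon$. For fixed $\bv$ we have $\mE D(\bv)=0$, and Hoeffding's inequality for the real and imaginary parts gives $\bbP(|D(\bv)|>\epsilon/2)\le4e^{-\epsilon^2m/32}$. The total failure probability is at most
\[
e^{-\epsilon^2m/8}+4(1+12\epsilon^{-2})^ne^{-\epsilon^2m/32}\le5e^{-\epsilon^2m/64}.
\]

\subsection{Proof of Lemma~\ref{lem:limit}}

We use two classical theorems on random vectors in $\bbR^d$ \cite{bill}. Pointwise convergence of their characteristic functions to that of a given law implies convergence to that law (L\'evy). Vectors that converge in law have copies on a common probability space that converge a.s.\ (Skorokhod).

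Pass to a subsequence with $\langle\bu,\bv\rangle\to\rho$, and let $I$ be uniform. For fixed $b,b'\in\bbR$, apply \eqref{eq:cf} to $b\bu+b'\bv$ to get
\[
\mE\,e^{\mathrm i(bU_k+b'V_k)}\to e^{-(b^2+2\rho bb'+b'^2)/2}.
\]
Since also $\bbP(\eta_I\ne0)\le1/k$, the triple $(U_k,V_k,\bone_{\{\eta_I\ne0\}})$ converges in law to $(U,V,0)$. Take copies that converge a.s., and draw $I_k$ uniformly among the indices that produce the value of the $k$th triple. Then $I_k$ is uniform, and we have (b) and the a.s.\ convergence in (a).

Finally, $\mE V_k^2\le\|\bA\|^2/m\le(1+1/k)^2$. Fatou's lemma applied to $2V_k^2+2V^2-(V_k-V)^2\ge0$ gives $4\le4-\limsup\mE(V_k-V)^2$. Thus $V_k\to V$ in $L^2$, and likewise $U_k\to U$.

\subsection{Proof of Lemma~\ref{lem:median}}

For (a), choose $L$ with $\bbP(\sup_k|X_k|>L)<1/2$. Then $|\median(X_k)|\le L$ for all $k$. For (b), the distribution function of $X$ vanishes at $0$ and is strictly increasing on $[0,\infty)$. Hence $M=\median(X)$ is positive, and $\bbP(X\le M-t)<1/2<\bbP(X<M+t)$ for every $t>0$. By Fatou's lemma, the same two inequalities hold for $X_k$ when $k$ is large, and they imply $|\median(X_k)-M|\le t$.

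\section{Proof of Proposition~\ref{prop:init}}\label{app:init}

Otherwise there are $(1/k)$-good instances with $\dist(\bz^{(0)},\bx)>\delta$ for every $k\ge2$. Apply Lemma~\ref{lem:limit} with $\bu=\bx$ and $\bv=\tilde\bz$. Then $y_I\to U^2$ a.s., so $\lambda_0\to1$ by Lemma~\ref{lem:median}(b). The weights $W_k=y_I\bone_{\{|y_I|\le\alpha_y^2\lambda_0^2\}}$ are therefore bounded by a constant, and they converge a.s.\ to $W=U^2\bone_{\{|U|\le\alpha_y\}}$.

Let $\beta=\mE[W(U^2-1)]$. We have $U^4-U^2\ge-1/4$ always, and $U^4-U^2\ge12$ when $|U|\ge2$. Since $\bbP(2\le|U|\le2.5)>0.03$, it follows that $\beta>0.36-0.25>0$.

Now $U_k^2\to U^2$ and $V_k^2\to V^2$ in $L^1$, and $\mE[V^2\mid U]=1+\rho^2(U^2-1)$. Hence
\[
\bx^T\bY\bx=\mE[W_kU_k^2]\to\mE W+\beta,\qquad\tilde\bz^T\bY\tilde\bz=\mE[W_kV_k^2]\to\mE W+\rho^2\beta.
\]
Because $\tilde\bz^T\bY\tilde\bz\ge\bx^T\bY\bx$, we must have $\rho^2=1$. Thus $|\langle\tilde\bz,\bx\rangle|\to1$ and $\dist(\bz^{(0)},\bx)\to0$, a contradiction. \qed

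\section{The Rounded Normalizing Constant}\label{app:round}

Nothing above depends on this appendix. We show that if $\lambda_0$ is computed with $0.455$ in place of $\theta$, then both theorems still hold for each fixed $\mu\le0.9$, with constants that may depend on $\mu$. The reason is that the first few steps correct the small error in scale.

Let $\cT$ and $p\in(0,1]$ be as in \eqref{eq:T} and the lines after it, with $V=U$. Put $\kappa(\tau)=1+1/\tau$ for median-TWF and $\kappa(\tau)=1$ for median-RWF. Define
\[
f(\tau)=p\,\kappa(\tau)(\tau-1),\qquad\tau_0=\sqrt{\theta/0.455},\qquad\tau_{t+1}=\tau_t-\mu f(\tau_t).
\]
We have $|\tau_0-1|<10^{-3}$, and in this range $1-\mu p\,\kappa(\tau)\in[-0.81,1-\mu p]$. So $|\tau_t-1|$ decreases to $0$. Take $\delta$ from Proposition~\ref{prop:rc} with $\mu_0=0.9$, and let $N$ be the first index with $|\tau_N-1|<\delta/2$.

Consider any sequence of $(1/k)$-good instances, with the sign of $\bx$ chosen so that $\langle\bz^{(0)},\bx\rangle\ge0$. We claim that, along a subsequence, $\|\bz^{(t)}-\tau_t\bx\|\to0$ for all $t\le N$. For $t=0$ this is the argument of Appendix~\ref{app:init}, now with $\lambda_0\to\tau_0$ and cutoff $\tau_0\alpha_y>2.5$.

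Assume the claim for some $t<N$, and write $\bz=\bz^{(t)}$ and $\tau=\tau_t\ne1$. Apply Lemma~\ref{lem:limit} with $\bu=\bx$ and with $\bv$ in the direction of $\bG(\bz)-f(\tau)\bx$. Then $y_I\to U^2$ a.s. Also $\ba_I^T\bz\to\tau U$ in $L^2$, hence a.s.\ along a further subsequence. So $r_I\to(\tau^2-1)U^2$ for median-TWF and $r_I\to(\tau-1)|U|$ for median-RWF. By Lemma~\ref{lem:median}(b) and \eqref{eq:bounded}, $g_I$ is bounded and converges a.s.\ to $\kappa(\tau)(\tau-1)U\bone_{\cT}$. Since $\mE[V\mid U]=\rho U$,
\[
\|\bG(\bz)-f(\tau)\bx\|=\mE[g_IV_k]-f(\tau)\langle\bx,\bv\rangle\to\rho f(\tau)-\rho f(\tau)=0.
\]
This proves the claim for $t+1$.

Consequently there is $\epsilon\le\delta^2$ such that every $\epsilon$-good instance has $\|\bh^{(t)}\|\le1/4$ for $t\le N$ and $\|\bh^{(N)}\|\le\delta$. Run the induction of Section~\ref{sec:final} from time $N$, and decrease $\gamma$ so that $(1-\gamma\mu)^N\ge1/2$. Both theorems follow. \qed

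\end{document}
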